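\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\K}{\mathbf K}
\newcommand{\I}{\mathbf I}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\bU}{\mathbf U}
\newcommand{\bP}{\mathbf P}
\newcommand{\y}{\mathbf y}
\newcommand{\bh}{\mathbf h}
\newcommand{\al}{\bm\alpha}
\newcommand{\be}{\bm\beta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\tr}{tr}

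\title{On the Consistency of Ridgeless Regression\\ with Feature Learning in Fixed Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolating noisy labels with the Laplace kernel is inconsistent in fixed
dimension, whatever the bandwidth. Beaglehole, Belkin and Pandit asked whether
feature learning in a finite-width network can restore consistency. We prove
that it can. We consider a network with two trainable diagonal layers on top of
random Fourier features, whose tangent kernel at initialization is a fixed
Laplace or Mat\'ern kernel. Training the last layer alone gives the inconsistent
kernel machine. Training both layers by gradient flow, to zero training error,
gives a consistent estimator in every fixed dimension, on a grid and on random
designs. There is no regularization, and the only parameter that depends on the
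sample size is the width, which is polynomial. On the grid we determine exactly
which scale mixtures of Gaussian kernels have this property: those for which
$\log(M^{d/2}/T(M))$ varies slowly, where $T$ is the tail of the mixing law. The
Gaussian and Cauchy kernels fail this test.
\end{abstract}

\section{Introduction}

An estimator overfits benignly if it fits noisy labels exactly and still
converges to the regression function \cite{BLLT}. Standard kernel machines do not
do this when the input dimension is fixed. Rakhlin and Zhai \cite{RZ} proved
inconsistency for the Laplace kernel, and Buchholz \cite{Buchholz} for a range of
Sobolev kernels. Beaglehole, Belkin and Pandit \cite{BBP} computed the error
exactly on a grid in the torus, and identified an obstruction shared by the
Gaussian, Laplace and Cauchy kernels. A kernel wider than the spacing of the data
carries the noise to the test points. A kernel narrower than the spacing cannot
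represent the signal.

Wide networks in the lazy regime are kernel machines \cite{JGH,COB}, so they meet
the same obstruction. Outside this regime the kernel changes during training.
The authors of \cite{BBP} asked whether this change, that is, feature learning,
can make a finite-width network consistent.

We answer this question affirmatively. Our network has one trainable gain and one
trainable output weight per neuron. If the gains are frozen, it converges to the
ridgeless estimator of a fixed kernel, such as the Laplace kernel. If the gains are
trained, it still interpolates, but its error tends to zero. The two
procedures have the same architecture, initialization, loss and data, so the
difference is due to feature learning alone.

The proof starts from an exact description of the trained network. The Laplace
kernel is a mixture of Gaussian kernels of all bandwidths. Gradient flow
reweights this mixture by an exponential factor and returns the ridgeless
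estimator of the reweighted kernel. We show that almost all the weight moves to
kernels narrower than the spacing of the data, which absorb the noise. The small
weight left on wide kernels is enough to fit the signal. This transfer is
possible when narrow kernels are not too rare at initialization, and on the grid
we find the exact condition.

\paragraph{Related work}
Consistent interpolation in fixed dimension has usually been obtained by building
spikes into the method. Singular kernel smoothers do so \cite{DGK,BRT}. Haas,
Holzm\"uller, von Luxburg and Steinwart \cite{Haas} add to a kernel a spike whose
height and width are tuned to the sample size; a special case appears in
\cite{BBP}. They obtain nearly optimal rates, realize their kernels by lazy networks
with sample-size-dependent activations, and leave feature learning open. Allerbo
\cite{Allerbo} narrows the kernel during training according to a schedule.
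Extremely slow spectral decay also acts as a ridge \cite{BLLT,Mallinar,BS}. Here
the initial kernel is a standard one, and the spike is produced by the gradient
flow. How training could construct such a representation is also asked, for
a high-dimensional model, in \cite{BZ}. For shallow univariate ReLU networks,
the results of \cite{KYS,JVS} on the limits of training and on minimum norm
solutions are negative.

Our parametrization is the diagonal network of Woodworth et al.\ \cite{Woodworth},
and the solution of its flow in Lemma~\ref{lem:flow} is theirs. Li and Lin
\cite{LiLin} use it as a model of an adaptive kernel and prove rates under early
stopping. For high-dimensional sparse linear regression, benign overfitting is
known for basis pursuit \cite{WDY} and for a diagonal network with a tuned skip
connection \cite{ZhouGe}. Learning a mixture of Gaussian kernels under
explicit regularization goes back at least to \cite{MP}, and exponentially tilted
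feature laws appear in the Bayesian theory of wide networks \cite{LBP}. Our proofs
deduce consistency from an almost minimal interpolation norm, an idea developed
for Gaussian covariates in \cite{KZSS}. We know of no earlier proof that gradient
flow from a fixed initialization is consistent in fixed dimension while its own
lazy limit is not.

\section{Problem setup}

\paragraph{Notation}
We work on the torus $\mathcal X=[-\pi,\pi)^d$, with $d\ge1$ fixed. For a
function, $\|f\|$ is the $L^2$ norm under the uniform probability measure. For a
matrix, $\|\A\|$ and $\|\A\|_F$ are the operator and Frobenius norms. We write
$|\cdot|$ for the Euclidean norm, with differences of points reduced modulo
$2\pi$. The positive constants $c,C$ may change from line to line. They never
depend on the sample size or the width.

\paragraph{Nonparametric regression}
We observe $y_i=f^*(x_i)+\xi_i$ at distinct points $X=(x_1,\dots,x_n)$. The
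$\xi_i$ are i.i.d., centered, independent of $X$, and have variance
$\sigma^2\in(0,\infty)$. We write $\y$, $\bxi$ and $f(X)$ for the corresponding
vectors in $\R^n$, and $\MSE(f)=\|f-f^*\|^2$.

\paragraph{Kernel interpolation}
Let $K(x)=\sum_{k\in\Z^d}G[k]e^{\ii k\cdot x}$, with $G$ positive, even and
summable. A function with Fourier series $F$ has RKHS norm
$\|f\|_{\cH}^2=\sum_k|F[k]|^2/G[k]$. The matrix $\K=(K(x_i-x_j))$ is positive
definite. The interpolant of least norm is $\sum_i(\K^{-1}\y)_iK(\cdot-x_i)$, and
its squared norm is
\begin{equation}\label{eq:dual}
\y^\top\K^{-1}\y=\sup_{\al}\ \bigl(2\al^\top\y-\al^\top\K\al\bigr).
\end{equation}
It follows that, for positive definite matrices $\K_j$ and any vectors $\y_j$,
\begin{equation}\label{eq:split}
\Bigl(\sum_j\y_j\Bigr)^{\!\top}\Bigl(\sum_j\K_j\Bigr)^{-1}\Bigl(\sum_j\y_j\Bigr)
\le\sum_j\y_j^\top\K_j^{-1}\y_j .
\end{equation}

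\section{Model}

\paragraph{Data design}
Put $N=n^{1/d}$. In the \emph{grid design} of \cite{BBP}, $N$ is an integer and
$X$ is $(2\pi/N)\Z^d$ modulo $2\pi$. In the \emph{random design}, the $x_i$ are
i.i.d.\ with a density bounded above and away from zero.

\paragraph{Mixtures of bandwidths}
The wrapped Gaussian kernel of bandwidth $M>0$ is
\[
K_M(x)=\sum_{k\in\Z^d}G_M[k]e^{\ii k\cdot x},\qquad
G_M[k]=\frac{e^{-|k|^2/M^2}}{Z_M},\qquad Z_M=\sum_{k\in\Z^d}e^{-|k|^2/M^2}.
\]
As in \cite{BBP}, a large $M$ means a narrow kernel. For a finite nonzero measure
$w$ on $(0,\infty)$, let $K_w=\int K_M\,w(dM)$. The symbols $G$, $\K$ and $\cH$
carry the subscript of their kernel. We fix a probability measure $\mu$ on
$(0,\infty)$, which does not depend on $n$, and call $K_\mu$ the \emph{initial
kernel}. By Schoenberg's theorem \cite{Schoenberg}, this covers, up to a constant
factor, the wrapping of every integrable continuous radial kernel that is
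positive definite in all dimensions.

\paragraph{Network}
There are $p$ independent neurons. Each pools $p$ random Fourier features
\cite{RR} of a common bandwidth, in the manner of multiscale Fourier networks
\cite{WWP}. Neuron $j$ draws $M_j\sim\mu$, then i.i.d.\ frequencies
$k_{jl}\sim G_{M_j}$ and independent standard normals $\zeta_{jl},\zeta'_{jl}$.
The network is
\begin{equation}\label{eq:net}
f(x)=\frac1p\sum_{j=1}^pa_jb_jh_j(x),\qquad
h_j(x)=\frac1{\sqrt p}\sum_{l=1}^p
\bigl(\zeta_{jl}\cos(k_{jl}\cdot x)+\zeta'_{jl}\sin(k_{jl}\cdot x)\bigr).
\end{equation}
The output weights start at $a_j=0$ and the gains at $b_j=\sqrt2$. Since
$\E\,h_j(x)h_j(x')=K_\mu(x-x')$, the tangent kernel at initialization is
proportional to $K_\mu$ in the wide limit.

\paragraph{Training}
We run gradient flow on $\frac12|f(X)-\y|^2$ until convergence. If only the $a_j$
are trained, the wide limit is the kernel interpolant of $K_\mu$, which we denote by
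$\wh f_n^{\,\rm ker}$. If the $a_j$ and $b_j$ are both trained, we denote the
resulting function by $\wh f_{n,p}$, and its limit as $p\to\infty$ by $\wh f_n$.
These limits exist by Theorem~\ref{thm:width}.

\section{Main result: Consistency through feature learning}

The outcome depends on how rare narrow kernels are at initialization. Define
\[
T(M)=\mu[M,\infty),\qquad \Lambda(M)=\log\frac{M^{d/2}}{T(M)}.
\]

\begin{condition}[Slow variation]\label{con:slow}
$T(M)>0$ for all $M$, and $\Lambda(2M)/\Lambda(M)\to1$ as $M\to\infty$.
\end{condition}

\begin{condition}[Polynomial tail]\label{con:poly}
For some $\gamma>0$, we have $T(M)\asymp M^{-\gamma}$ for $M\ge1$.
\end{condition}

Condition~\ref{con:poly} implies Condition~\ref{con:slow}. The latter also allows
infinitely differentiable kernels, for instance when $\mu$ is log-normal. The next two
propositions are proved in Appendix~\ref{app:misc}. The second is a version, for our
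setting, of the inconsistency results in \cite{RZ,Buchholz,BBP}.

\begin{proposition}\label{prop:examples}
Fix any $M_*>0$. The Mat\'ern kernels
$G[k]\propto(1+|k|^2/M_*^2)^{-(d+\gamma)/2}$, $\gamma>0$, which include the
Laplace kernel $(\gamma=1)$, satisfy Condition~\ref{con:poly}. The Gaussian kernel
$G[k]\propto e^{-|k|^2/M_*^2}$ and the Cauchy kernel $G[k]\propto e^{-|k|/M_*}$
are of the form $K_\mu$ and violate Condition~\ref{con:slow}.
\end{proposition}

\begin{proposition}[Frozen gains]\label{prop:frozen}
Under Condition~\ref{con:poly}, $\liminf_n\E\MSE(\wh f_n^{\,\rm ker})>0$ for both
designs and every square-integrable target. If the noise is sub-Gaussian, then
$\MSE(\wh f_n^{\,\rm ker})$ does not tend to zero in probability either.
\end{proposition}

Our results concern the same network with trained gains.

\begin{theorem}[Exact criterion on the grid]\label{thm:grid}
Consider the grid design and any continuous target $f^*$.
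\begin{enumerate}
\item[(a)] If Condition~\ref{con:slow} holds, then $\E\MSE(\wh f_n)\to0$.
\item[(b)] If it fails, there are $c=c(\mu,d)>0$ and a subsequence of sample sizes
along which $\MSE(\wh f_n)\ge c\sigma^2$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{theorem}[Consistency for random designs]\label{thm:random}
Consider the random design with sub-Gaussian noise, and a target in the Sobolev
space $H^{s_*}(\mathcal X)$ for some $s_*>0$. Under Condition~\ref{con:poly}, with
probability tending to one,
\[
\MSE(\wh f_n)\le\frac{(\log\log n)^C}{\log n}.
\]
\end{theorem}

\begin{theorem}[Finite width]\label{thm:width}
Fix $\mu$ and a data set. With probability tending to one as $p\to\infty$,
gradient flow converges to an interpolant $\wh f_{n,p}$, and
$\|\wh f_{n,p}-\wh f_n\|\le p^{-1/4}$. Under Condition~\ref{con:poly}, in the
setting of either theorem above, there is a constant $C$ such that the same holds
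with probability tending to one as $n\to\infty$, for any widths $p\ge n^C$.
\end{theorem}

Thus a network of polynomial width, started at the Laplace kernel and trained to
interpolation, is consistent in every fixed dimension.

\begin{remark}[Any fixed initialization scale works]
Starting from $b_j=\sqrt{2\omega}$ amounts to training on the labels $\y/\omega$
and multiplying the output by $\omega$. So the consistency statements hold for every fixed
$\omega>0$. For fixed $n$, the predictor tends to $\wh f_n^{\,\rm ker}$ as
$\omega\to\infty$, because $\wh\al\to0$ in \eqref{eq:gibbs} below. The lazy limit
and the large-sample limit therefore do not commute.
\end{remark}

\section{Exact expression for the trained predictor}

Write $\bh_j=h_j(X)$, and define
\[
\Psi_p(\al)=\frac1p\sum_j\cosh(\al^\top\bh_j),\qquad
\Phi_p(\al)=\frac1p\sum_j\sinh(\al^\top\bh_j)\,h_j,\qquad
\wh\K=\frac1p\sum_j\bh_j\bh_j^\top .
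\]

\begin{lemma}[The flow, after \cite{Woodworth}]\label{lem:flow}
If $\wh\K$ is invertible, gradient flow converges to the interpolant
$\wh f_{n,p}=\Phi_p(\al_p)$, where $\al_p$ is the unique solution of
$\nabla\Psi_p(\al)=\y$.
\end{lemma}

\begin{proof}
Let $\mathbf r=\y-f(X)$. After rescaling time, $\dot a_j=b_j\mathbf r^\top\bh_j$ and
$\dot b_j=a_j\mathbf r^\top\bh_j$. With $\al(t)=2\int_0^t\mathbf r$, the solution is
$a_j=\sqrt2\sinh(\al^\top\bh_j/2)$ and $b_j=\sqrt2\cosh(\al^\top\bh_j/2)$. Hence
$f=\Phi_p(\al)$ and $f(X)=\nabla\Psi_p(\al)$, so that
$\dot\al=2(\y-\nabla\Psi_p(\al))$. This is a gradient flow on a strongly convex
function, since $\nabla^2\Psi_p\succeq\wh\K$.
\end{proof}

As $p\to\infty$, a neuron of bandwidth $M$ becomes a Gaussian process with
covariance $K_M$, and $\Psi_p$ becomes
$\Psi(\al)=\int\exp(\frac12\al^\top\K_M\al)\,\mu(dM)$. Since
$\nabla^2\Psi\succeq\K_\mu$, the function $\al^\top\y-\Psi(\al)$ has a unique
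maximizer $\wh\al$. Define
\begin{equation}\label{eq:gibbs}
q_M=\wh\al^\top\K_M\wh\al,\qquad \wh w(dM)=e^{q_M/2}\mu(dM),\qquad
\wh f_n=\sum_i\wh\alpha_iK_{\wh w}(\cdot-x_i).
\end{equation}
We take this as the definition of $\wh f_n$. Appendix~\ref{app:width} shows that
it is the limit of $\wh f_{n,p}$. Comparing $\wh\al$ with $\al=0$ gives
\begin{equation}\label{eq:mass}
W:=\wh w(0,\infty)=\Psi(\wh\al)\le1+|\wh\al|\,|\y|.
\end{equation}

\begin{lemma}[The learned kernel]\label{lem:var}
The function $\wh f_n$ is the kernel interpolant of $K_{\wh w}$. Among finite
nonzero measures $w=\rho\mu$, the measure $\wh w$ minimizes
\[
J(w)=\tfrac12\y^\top\K_w^{-1}\y+D(w),\qquad D(w)=\int(\rho\log\rho-\rho+1)\,d\mu .
\]
\end{lemma}

\begin{proof}
The equation $\nabla\Psi(\wh\al)=\y$ reads $\K_{\wh w}\wh\al=\y$. By
\eqref{eq:dual}, $\frac12\y^\top\K_w^{-1}\y\ge\wh\al^\top\y-\frac12\int q_M\,dw$.
Pointwise, $\rho\log\rho-\rho\ge\rho q_M/2-e^{q_M/2}$. Adding these gives
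$J(w)\ge\wh\al^\top\y-\Psi(\wh\al)+1$, with equality at $w=\wh w$.
\end{proof}

We use two bounds on $D$. For disjoint sets $S_j$, and for any function $u\ge0$,
\begin{equation}\label{eq:ent}
D(w)\ge\sum_jw(S_j)\Bigl(\log\frac{w(S_j)}{\mu(S_j)}-1\Bigr),\qquad
D\bigl((1+u)\mu\bigr)\le\int u\log(1+u)\,d\mu .
\end{equation}
The first follows from Jensen's inequality and the second from $\log(1+u)\le u$.
Let $\mu_R$ denote $\mu$ conditioned on $[R,\infty)$. Under
Condition~\ref{con:slow} we put
\begin{equation}\label{eq:W0}
\Lambda=\Lambda(N),\qquad W_0=\sigma\sqrt{n/(2\Lambda)},\qquad
\text{so that}\quad \sigma^2n=2W_0^2\Lambda .
\end{equation}

Lemma~\ref{lem:var} explains the theorems. Placing mass $W_0$ at bandwidths above
$M$ costs about $W_0\Lambda(M)$ in $D$. For $M\gg N$ the kernel matrix is close to
$W_0\I$, and fitting the noise costs about $\sigma^2n/(2W_0)$. For $M\asymp N$,
fitting the noise costs more by a constant factor. When $\Lambda$ varies slowly, moving
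from $N$ to any fixed multiple of $N$ changes $D$ by a vanishing fraction, so the
mass moves past the resolution of the data. Otherwise, for infinitely many $N$, it
stops at $M=O(N)$. Appendices~\ref{app:grid} and \ref{app:random} prove this, and
show that the signal is recovered in the first case.

\section{Discussion and Outlook}

The trade-off found in \cite{BBP} binds a single bandwidth. A learned distribution
of bandwidths escapes it, and gradient flow finds such a distribution without
knowing the noise level. In particular, inconsistency of the tangent kernel does
not imply inconsistency of the network.

The results have limits. The network learns the weight of each feature, while the
frequencies stay at their random values. We make no claim about fully connected
ReLU networks. The rate in Theorem~\ref{thm:random} is logarithmic, slower than
what a tuned spike achieves \cite{Haas}, and we prove no matching lower bound. The
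necessity of Condition~\ref{con:slow} is proved only on the grid.

\paragraph{The role of aliasing}
On the grid, the pooling in \eqref{eq:net} is needed. Suppose that each neuron
were a single sinusoid with frequency $k\sim G_\mu$ and uniform phase. Its values
on the grid, and hence its trained weights, would depend on $k$ only modulo $N$.
The wide limit would have Fourier coefficients of the form
$G_\mu[k]\,\psi(k\bmod N)$, and the only interpolant of this form is
$\wh f_n^{\,\rm ker}$. Random designs have no exact aliasing, and we do not know
whether single sinusoids suffice there.

\appendix
\begin{center}\Large\bf Appendices\end{center}

We use the following properties of Gaussian kernels, verified in
Appendix~\ref{app:misc}.
\begin{enumerate}
\item[(G1)] $Z_M\asymp(1+M)^d$. The ratio $(\sqrt\pi M)^d/Z_M$ is at most $1$ and
tends to $1$ as $M\to\infty$.
\item[(G2)] $e^{-M^2|x|^2/4}\le K_M(x)\le Ce^{-M^2|x|^2/4}$.
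\item[(G3)] If $M\le R$, then $\K_M\preceq(Z_R/Z_M)\K_R$.
\end{enumerate}

\section{Proof of main result (grid design)}\label{app:grid}

\subsection{Fourier formulas}

Let $\ell$ range over $\Z^d\cap[-N/2,N/2)^d$, and write
$\theta=\ell/N\in\Theta=[-\frac12,\frac12]^d$. Let
$Y_\ell=\frac1n\sum_iy_ie^{-\ii\ell\cdot x_i}$, and define $\Xi_\ell$ in the same
way from $\bxi$. As in \cite{BBP}, the discrete Fourier basis diagonalizes $\K_w$,
with eigenvalues $\lambda_w(\ell)=n\sum_{m\in\Z^d}G_w[\ell+mN]$. Writing $\wh F$
for the Fourier series of $\wh f_n$, we get
\begin{equation}\label{eq:alias}
\y^\top\K_w^{-1}\y=n\sum_\ell\frac{|Y_\ell|^2}{\lambda_w(\ell)},\qquad
\wh F[\ell+mN]=t_{\ell,m}Y_\ell,\qquad
t_{\ell,m}=\frac{nG_{\wh w}[\ell+mN]}{\lambda_{\wh w}(\ell)}.
\end{equation}
For each $\ell$, the shares $t_{\ell,m}$ are positive, sum to one, and are largest
at $m=0$. In particular $\|\wh f_n\|^2\le|\y|^2/n$.

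For a single bandwidth $M=sN$ we have
$\lambda_M(\ell)=\frac{(\sqrt\pi M)^d}{Z_M}\vartheta_s(\theta)$, where, by Poisson
summation,
\[
\vartheta_s(\theta)=(\sqrt\pi s)^{-d}\sum_me^{-|\theta+m|^2/s^2}
=\sum_me^{-\pi^2s^2|m|^2}e^{2\pi\ii m\cdot\theta}.
\]
With $\vartheta_\infty=1$, this function is continuous on $(0,\infty]\times\Theta$,
and $\int_\Theta\vartheta_s=1$. Together with (G1), this gives
\begin{equation}\label{eq:identity}
\sup_N\ \sup_{M\ge SN}\|\K_M-\I\|\longrightarrow0\qquad\text{as }S\to\infty .
\end{equation}
The inequalities $|\theta+m|^2\ge|\theta|^2+\sum_j(m_j^2-|m_j|)$ and
$|\theta+m|\ge|m|/2$ give
\begin{equation}\label{eq:theta}
\begin{gathered}
\lambda_M(\ell)\le C(1+s)^d\,nG_M[\ell],\qquad
nG_M[\ell]\le s^{-d}e^{-|\theta|^2/s^2},\\
\lambda_M(\ell)-nG_M[\ell]\le C\min(1,s^2).
\end{gathered}
\end{equation}
In the same way, $\vartheta_s(\theta)\le C_\delta s^2$ for $s\le1$ and
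$|\theta|\ge\delta$.

\begin{lemma}\label{lem:per}
The measure $\sum_\ell|\Xi_\ell|^2\delta_{\ell/N}$ converges weakly, in
probability, to $\sigma^2$ times Lebesgue measure on $\Theta$. If $V$ is the
Fourier series of $f^*$, then $\sum_\ell|Y_\ell-\Xi_\ell-V[\ell]|^2\to0$.
\end{lemma}

\begin{proof}
The mass of a box is $\bxi^\top\bP\bxi/n$, where $\bP$ is an orthogonal projection
of $\mathbb C^n$ whose constant diagonal tends to the volume of the box. The
diagonal part converges by the law of large numbers. The off-diagonal part is
centered, with variance at most $2\sigma^4/n$. The sum in the second claim
vanishes for large $N$ if $f^*$ is a trigonometric polynomial. The general case
follows from uniform approximation and Parseval's identity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}(a)}

The variables $|\y|^2/n$ are uniformly integrable, so it suffices to prove
convergence in probability. By passing to subsequences, we may assume that the
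convergence in Lemma~\ref{lem:per} is almost sure. We fix such an outcome. It
remains to show that every subsequence has a further subsequence along which
$\MSE(\wh f_n)\to0$.

Since $\Lambda(\cdot)$ is nondecreasing, Condition~\ref{con:slow} gives
$\Lambda(R)\le C_\eta(R/M)^\eta\Lambda(M)$ for $2\le M\le R$ and every $\eta>0$.
It also gives $\Lambda(sN)\sim\Lambda$ for each fixed $s>0$. Hence
$\log\Lambda=o(\log N)$, and
\begin{equation}\label{eq:logW}
\log W_0\sim\tfrac d2\log N,\qquad \log\bigl(W_0/T(sN)\bigr)\sim\Lambda .
\end{equation}

\paragraph{Step 1: an upper bound on $J$}
Fix $\eta\in(0,1)$. Choose a trigonometric polynomial $g$ with
$\sup|f^*-g|\le\eta$, and choose $S$ so that the supremum in \eqref{eq:identity} is at
most $\eta$. Apply \eqref{eq:split} and \eqref{eq:ent} to the measure
$\mu+W_0\mu_{SN}$. By Lemma~\ref{lem:var},
\[
J(\wh w)\le\tfrac12\|g\|_{\cH_\mu}^2+\frac{|\y-g(X)|^2}{2(1-\eta)W_0}
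+W_0\log\Bigl(1+\frac{W_0}{T(SN)}\Bigr).
\]
Divide by $W_0\Lambda$, use \eqref{eq:W0} and \eqref{eq:logW}, and let
$\eta\to0$. We obtain
\begin{equation}\label{eq:J2}
\limsup\ \frac{J(\wh w)}{W_0\Lambda}\le2 .
\end{equation}

\paragraph{Step 2: compactness}
Let $v_N$ be the image of $\wh w/W_0$ under $M\mapsto s=M/N$. We claim that, for
large $N$,
\begin{equation}\label{eq:tight}
v_N[s,\infty)\le C/s\qquad(0<s\le1).
\end{equation}
Let $2\le M\le N$, and suppose that $\wh w[M,\infty)\ge W_0$. By \eqref{eq:logW},
$\log(\wh w[M,\infty)/T(M))-1\ge\Lambda(M)/2$. So \eqref{eq:ent} and
\eqref{eq:J2} give $\wh w[M,\infty)\le6W_0\Lambda/\Lambda(M)\le CW_0N/M$. The same
argument on the whole half-line gives $W\le3W_0\Lambda\le CW_0N$, which covers
$s<2/N$. This proves \eqref{eq:tight}. In particular
$\int\min(1,s^2)\,dv_N\le C$, and $\int_{s<s_0}s^2\,dv_N\le Cs_0$ for $s_0\le1$.

Pass to a subsequence along which $v_N$ converges vaguely on $(0,\infty]$ to a
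measure $v$, and put $\phi=\int\vartheta_s\,v(ds)$. On $\{|\theta|\ge\delta\}$, the
values $s<s_0$ contribute at most $C_\delta s_0$ to $\phi$ and to
$\lambda_{\wh w}/W_0$. On $[s_0,\infty]\times\Theta$ the function $\vartheta$ is
uniformly continuous. Hence $\phi$ is continuous away from the origin, and for each
$\delta>0$,
\begin{equation}\label{eq:phi}
\sup_{|\ell|\ge\delta N}\bigl|\lambda_{\wh w}(\ell)/W_0-\phi(\ell/N)\bigr|\to0 .
\end{equation}

\paragraph{Step 3: the mass moves past the resolution}
By \eqref{eq:ent} and \eqref{eq:logW},
$\liminf D(\wh w)/(W_0\Lambda)\ge v(s_0,\infty]$ for every $s_0>0$. This lower
limit is therefore at least $v(0,\infty]=\int_\Theta\phi$. By \eqref{eq:W0} and
\eqref{eq:alias},
\[
\frac{\y^\top\K_{\wh w}^{-1}\y}{2W_0\Lambda}
=\frac1{\sigma^2}\sum_\ell|Y_\ell|^2\frac{W_0}{\lambda_{\wh w}(\ell)}.
\]
Let $E_N(\delta)$ be the part of the right side with $|\ell|\le\delta N$. By
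Lemma~\ref{lem:per} and \eqref{eq:phi}, the remaining part has lower limit at least
$\int_{|\theta|>\delta}1/\phi$. So \eqref{eq:J2} gives
\[
\limsup E_N(\delta)+\int_{|\theta|>\delta}\frac1\phi+\int_\Theta\phi\le2 .
\]
Letting $\delta\to0$ shows that $\int_\Theta(\phi+1/\phi)\le2$, which forces
$\phi=1$. The display then gives $\limsup E_N(\delta)\le C\delta^d$. The Fourier
coefficient of $\phi$ at a unit vector is $\int e^{-\pi^2s^2}v(ds)$, and it must
vanish. Thus $v$ is the unit mass at $s=\infty$.

\paragraph{Step 4: the error}
Compare $\wh f_n$ with
$f_\delta=\sum_{|\ell|\le\delta N}Y_\ell e^{\ii\ell\cdot x}$, where
$\delta<\frac12$. By \eqref{eq:alias},
\[
\|\wh f_n-f_\delta\|^2\le\sum_{|\ell|>\delta N}|Y_\ell|^2\,t_{\ell,0}
+2\sum_{|\ell|\le\delta N}|Y_\ell|^2(1-t_{\ell,0}).
\]
In the first sum, $\lambda_{\wh w}(\ell)/W_0\to1$ uniformly, while
$nG_{\wh w}[\ell]/W_0\le\int s^{-d}e^{-\delta^2/s^2}dv_N\to0$. So this sum tends
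to zero. In the second sum, \eqref{eq:theta} and Step~2 give
$1-t_{\ell,0}\le CW_0/\lambda_{\wh w}(\ell)$. So this sum is at most
$CE_N(\delta)$. Finally, $\limsup\|f_\delta-f^*\|^2\le C\delta^d$ by
Lemma~\ref{lem:per}. Hence $\limsup\MSE(\wh f_n)\le C\delta^d$, and $\delta$ is
arbitrary.\qed

\subsection{Proof of Theorem~\ref{thm:grid}(b)}

We will find a constant $S$ and a subsequence along which, with probability tending to
one, bandwidths $M\le4SN$ contribute at least half of every eigenvalue
$\lambda_{\wh w}(\ell)$. This suffices. Indeed, the first bound in
\eqref{eq:theta} then gives $t_{\ell,0}\ge c_S>0$ for all $\ell$, so
\[
\|\wh f_n-f^*\|\ge c_S\Bigl(\sum_{|\ell|>N/4}|Y_\ell|^2\Bigr)^{1/2}
-\Bigl(\sum_{|\ell|>N/4}|V[\ell]|^2\Bigr)^{1/2}.
\]
By Lemma~\ref{lem:per}, the right side converges in probability to a limit that is at least
$c_S\sigma/\sqrt2$.

If $\mu$ has bounded support, we take $S=1$. Otherwise there are $\eta\in(0,1)$ and a
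sequence $R\to\infty$ with $\Lambda(2R)\ge(1+\eta)\Lambda(R)$. Choose $S\ge1$ so
that the supremum in \eqref{eq:identity} is at most $\eta/20$, and take
$N=\lfloor R/S\rfloor$. With probability tending to one, $|\y|\le CR^{d/2}$. Then
\eqref{eq:mass} gives
\[
T(R)\,e^{0.45|\wh\al|^2}\le\Psi(\wh\al)\le CR^{d/2}e^{0.2|\wh\al|^2},
\]
so $|\wh\al|^2\le5\Lambda(R)$ for large $R$. On $[R,\infty)$, the function
$q_M/2$ therefore varies by at most $\eta|\wh\al|^2/20\le\eta\Lambda(R)/4$. Hence
\[
\frac{\wh w[2R,\infty)}{\wh w[R,\infty)}\le e^{\eta\Lambda(R)/4}\,\frac{T(2R)}{T(R)}
\le2^{d/2}e^{-3\eta\Lambda(R)/4}\longrightarrow0 .
\]
For $M\ge R$ we have $\lambda_M(\ell)\in[0.95,1.05]$. So bandwidths $M\ge2R$
contribute a vanishing fraction of every eigenvalue. Since $2R\le4SN$, the claim
follows.\qed

\section{Proof of main result (random design)}\label{app:random}

We prove Theorem~\ref{thm:random}. Put $L=\log n$. We write $a\lessapprox b$ if
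$a\le C(\log L)^Cb$, and $\tO(b)$ for a quantity whose absolute value is
$\lessapprox b$. Every statement below holds with probability tending to one.
Condition~\ref{con:poly} gives $\Lambda\asymp L\asymp\log W_0$, and, for each fixed real
$t$,
\begin{equation}\label{eq:logW2}
\log\bigl(W_0/T(NL^t)\bigr)=\Lambda+O(\log L).
\end{equation}
It also gives a constant $C_*$ with
\begin{equation}\label{eq:block}
\mu[M,C_*M)\ge cM^{-\gamma}\qquad(M\ge1).
\end{equation}
Using \eqref{eq:block} for the lower bound and a dyadic sum for the upper bound, we get
\begin{equation}\label{eq:sob}
G_\mu[k]\asymp(1+|k|)^{-d-\gamma}.
\end{equation}

Set $M_0=N/L^2$ and $R_0=NL^{-1/d}$. Let $\mathcal R$ consist of
$R_0,2R_0,4R_0,\dots$, up to the first term that is at least $NL^{1/d}$. It has
$O(\log L)$ elements. For $R\in\mathcal R$ we write $\tau=n/R^d$, so that
$c/L\le\tau\le L$.

\subsection{Properties of the sample}

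\paragraph{The target}
Let $g$ be the projection of $f^*$ onto the frequencies
$|k|\le n^{1/(4(d+\gamma))}$, and let $\mathbf e=(f^*-g)(X)$. By \eqref{eq:sob},
$\|g\|_{\cH_\mu}^2\le Cn^{1/4}$. Also $\|f^*-g\|\le Cn^{-c}$. Markov's inequality
gives $|\mathbf e|^2\le n/L^2$, and the law of large numbers gives
$|f^*(X)|^2\le Cn$.

\paragraph{The design}
Suppose that a set $Z$ has at most $m$ points in each cube of a regular partition
of side $s$. Bounding row sums by (G2), its kernel matrix satisfies
\begin{equation}\label{eq:rows}
\|\K_M(Z)\|\le Cm\bigl(1+(sM)^{-d}\bigr).
\end{equation}
Partition $\mathcal X$ into equal \emph{large cubes} of side $\Delta\asymp1/R_0$.
Partition each of them into $m_0$ equal \emph{small cubes} of side $\asymp1/N$. We
choose the constants so that $10L\le m_0\le CL$ and each small cube has probability
at least $2/n$.

\begin{lemma}\label{lem:design}
The design has the following properties.
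\begin{enumerate}
\item[(D1)] $\|\K_M-\I\|\le e^{-n}$ for all $M\ge n^4$.
\item[(D2)] $\|\K_M\|\le C(L+n/M^d)$ for all $M$.
\item[(D3)] In each large cube, at least half of the small cubes are occupied.
\item[(D4)] $\|\K_M-\I\|_F^2\lessapprox n^2/M^d+n/L$ for all $M\ge R_0$.
\item[(D5)] For each $R\in\mathcal R$, put $r=\max(1,\lfloor\tau\rfloor)$. There
are disjoint groups of $r+1$ sample points, each of diameter at most $C/R$, such that
the total number $m$ of grouped points satisfies $rm\asymp n\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a union bound, all distances are at least $n^{-3}$, and (G2) gives (D1). By
Chernoff's bound each large cube has at most $CL$ points, and \eqref{eq:rows}
gives (D2). Property (D3) fails in a given large cube with probability at most
$2^{m_0}(1-m_0/n)^n\le(2/e)^{m_0}\le n^{-3}$.

For (D4), the sum $\sum_{i\ne j}e^{-R^2|x_i-x_j|^2/2}$ decreases in $R$ and has mean
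at most $Cn^2/R^d$. Apply Markov's inequality at each $R\in\mathcal R$, and use (G2).

For (D5) with $\tau\ge1$, divide $\mathcal X$ into
$\lfloor R/4\rfloor^d\le n/(4\tau)$ equal cubes and form as many groups as
possible in each. At most $n/4$ points are left over. For $\tau<1$, use
$\lceil R\rceil^d$ cubes. The number of cubes with at least two points has mean at least
$cn\tau\ge cn/L$. Its variance is $O(n)$ by the Efron--Stein inequality. Apply
Chebyshev's inequality, and take one pair from each of $\asymp n\tau$ such cubes.
\end{proof}

Let $\B_R$ have entry $1$ at $(i,j)$ if $i\ne j$ lie in a common group of (D5), and
entry $0$ otherwise. Then
\begin{equation}\label{eq:B}
\tr\B_R=0,\qquad\|\B_R\|=r\le L,\qquad\B_R^2=(r-1)\B_R+r\I_R,
\end{equation}
where $\I_R$ is the coordinate projection onto the $m$ grouped points. Let $\bP$
be the orthogonal projection onto the vectors orthogonal to $u(X)$ for every real
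trigonometric polynomial $u$ with frequencies $|k|\le M_0L$. Then
$\tr\bP\ge n-Cn/L$, and for $M\le M_0$,
\begin{equation}\label{eq:P}
\|\bP\K_M\bP\|\le n\sum_{|k|>M_0L}G_M[k]\le Cne^{-L^2/2}.
\end{equation}

\paragraph{The noise}
Let $\mathcal U=\{\I,\bP\}\cup\{\B_R:R\in\mathcal R\}$. These matrices depend only
on the design.

\begin{lemma}\label{lem:noise}
The following hold simultaneously for all $\bU,\bU'\in\mathcal U$.
\begin{enumerate}
\item[(N1)] $\bxi^\top\A\bxi=\sigma^2\tr\A+O(n^{2/3})$ whenever $\A$ is $\bU$,
$\bU\K_M\bU'$ or $(\K_M-\I)^2$, uniformly in $M\ge M_0$. Also
$f^*(X)^\top\bU\bxi=O(n^{2/3})$.
\item[(N2)] $\bxi^\top\bU\K_M\bU\bxi\lessapprox n\|\bU\|^2$, uniformly in $M\le M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the design. The Hanson--Wright inequality \cite{RV} states that, for
any fixed matrix $\A$ and any $t>0$, with probability at least $1-2e^{-t}$,
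\[
|\bxi^\top\A\bxi-\sigma^2\tr\A|\le C\bigl(\sqrt t\,\|\A\|_F+t\|\A\|\bigr).
\]
By (D2), the matrices in (N1) have norm at most $L^C$. Take $t=L^2$, and take a union bound
over a net of mesh $n^{-3}$ in $[M_0,n^4]$. The estimate extends to all $M\ge M_0$
by (D1) and the bound $\sum_k|\partial_MG_M[k]|\le C$, valid for $M\ge1$. The
linear forms have variance at most $CnL^2$, so Chebyshev's inequality applies.

For (N2), by (G3) it suffices to consider $M=2^j\le2M_0$ with $j\ge0$. The matrix
$\A=\bU\K_M\bU$ is positive semidefinite. It satisfies $\tr\A\le n\|\bU\|^2$,
$\|\A\|\le Cn2^{-jd}\|\bU\|^2$ and $\|\A\|_F^2\le\|\A\|\tr\A$. Take
$t=j+\log L$, and sum the failure probabilities over $j$ and $\bU$.
\end{proof}

The rest of the argument is deterministic. The bounds above are uniform in $M$, so
we may integrate them against the label-dependent measure $\wh w$.

\subsection{The learned kernel}

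\paragraph{Step 1: an upper bound on $J$}
Let $R_1=NL^{2/d}$ and $\K'=\K_{\mu_{R_1}}$. Since
$\E\|\K'-\I\|_F^2\le Cn^2/R_1^d=Cn/L^2$, we may add the bound
$|(\K'-\I)\bxi|^2\lessapprox n/L^2$ to our event, by Markov's inequality. Consider
\[
w=\mu+W_0\mu_{R_1}+\frac{W_0}L\mu_{n^4},\qquad
\y=g(X)+\K'\bxi+\bigl(\mathbf e-(\K'-\I)\bxi\bigr).
\]
By \eqref{eq:split}, (D1) and (N1),
\[
\y^\top\K_w^{-1}\y\le Cn^{1/4}+\frac{\bxi^\top\K'\bxi}{W_0}
+\frac{2L}{W_0}\bigl|\mathbf e-(\K'-\I)\bxi\bigr|^2
\le\frac{\sigma^2n}{W_0}\bigl(1+\tO(1/L)\bigr).
\]
Write $w=(1+u)\mu$. On $[R_1,n^4)$, the measure $u\mu$ has mass at most $W_0$, and
$\log(1+u)=\Lambda+O(\log L)$. On $[n^4,\infty)$ it has mass at most $2W_0/L$, and
$\log(1+u)\le CL$. So \eqref{eq:ent} and Lemma~\ref{lem:var} give
\begin{equation}\label{eq:J3}
J(\wh w)\le W_0\Lambda\bigl(2+\tO(1/L)\bigr).
\end{equation}

\paragraph{Step 2: the coefficients are close to the noise}
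Put
\[
u_0=\frac{\wh w(0,M_0)}{W_0},\qquad u_1=\frac{\wh w[M_0,\infty)}{W_0},\qquad
z=\frac{W_0\,\y^\top\K_{\wh w}^{-1}\y}{\sigma^2n}.
\]
Then $J(\wh w)=W_0\Lambda z+D(\wh w)$. Apply \eqref{eq:ent} to the two intervals.
Using \eqref{eq:logW2}, \eqref{eq:J3} and $u\log u-u\ge-1$, we obtain
\begin{equation}\label{eq:zu}
z+cu_0+u_1\le2+\tO(1/L).
\end{equation}
Next, by (N1) and \eqref{eq:P},
\[
\y^\top\bP\bxi=\sigma^2n\bigl(1+O(1/L)\bigr),\qquad
\bxi^\top\bP\K_{\wh w}\bP\bxi\le W_0\sigma^2n\,(u_1+C/L).
\]
The Cauchy--Schwarz inequality gives $z(u_1+C/L)\ge1-C/L$. Hence $u_1\ge c$ and
$z+u_1\ge2-C/L$. By \eqref{eq:zu}, it follows that $u_0\lessapprox1/L$, and then that
$z(u_0+u_1)\le1+\tO(1/L)$.

Normalize by setting $\nu=\wh w/W$ and $\be=W\wh\al$, so that $\K_\nu\be=\y$. We
have shown that
\begin{equation}\label{eq:norm}
W\le CW_0,\qquad\nu(0,M_0)\lessapprox1/L,\qquad
\y^\top\K_\nu^{-1}\y\le\sigma^2n\bigl(1+\tO(1/L)\bigr).
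\end{equation}
Together with (N1) and (N2), this gives
\begin{equation}\label{eq:close}
(\bxi-\be)^\top\K_\nu(\bxi-\be)
=\bxi^\top\K_\nu\bxi-2\bxi^\top\y+\y^\top\K_\nu^{-1}\y\lessapprox n/L .
\end{equation}

\paragraph{Step 3: a bound at every bandwidth}
For $1\le M\le n^4$, (G3) and \eqref{eq:block} give
$W\ge cM^{-\gamma}e^{q_M/C}$. Since $W\le n^C$, we get $q_M\le CL$. This extends
to $M<1$ by (G3) and to $M>n^4$ by (D1). Since $W^2\le Cn/L$, the function
$f_M=\sum_i\beta_iK_M(\cdot-x_i)$ satisfies
\begin{equation}\label{eq:fM}
\|f_M\|_{\cH_M}^2=W^2q_M\le Cn,\qquad
\|f_M\|^2\le\frac{\|f_M\|_{\cH_M}^2}{Z_M}\le\frac{Cn}{M^d}
\qquad\text{for all }M>0 .
\end{equation}

\paragraph{Step 4: little mass remains near the resolution}
We claim that
\begin{equation}\label{eq:cdf}
\nu(0,R]\lessapprox(\tau L)^{-1/2}\qquad(R\in\mathcal R).
\end{equation}
Let $\B=\B_R$, let $\nu'$ be the restriction of $\nu$ to $[M_0,\infty)$, and put
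$\chi=\tr(\B\K_{\nu'})/(rm)$. The matrix $\B$ has $rm$ nonzero entries, so (G2)
gives $\chi\ge c\,\nu[M_0,R]$. Note that $r-1\le\tau$ and $r^2\le C\tau L$.

We use (N1) and \eqref{eq:B} for the bandwidths $M\ge M_0$. For the others we use (N2),
the Cauchy--Schwarz inequality and $\nu(0,M_0)\lessapprox1/L$. This gives
\begin{align*}
\bxi^\top\B\K_\nu(\bxi-\be)&=\bxi^\top\B\K_\nu\bxi-\bxi^\top\B\y
=\sigma^2rm\chi+\tO(nr/L),\\
\bxi^\top\B\K_\nu\B\bxi&\le\sigma^2rm\bigl((r-1)\chi+1\bigr)+\tO(nr^2/L)
\lessapprox n\tau(\tau\chi+1).
\end{align*}
Apply the Cauchy--Schwarz inequality for the form $\K_\nu$ to the first line, and use
the second line and \eqref{eq:close}. After division by $rm\asymp n\tau$, we get
\[
\chi\lessapprox\frac r{\tau L}+\sqrt{\frac{\tau\chi+1}{\tau L}}
\le C(\tau L)^{-1/2}+\sqrt{\chi/L}.
\]
Since $1/L\le(\tau L)^{-1/2}$, this and \eqref{eq:norm} prove \eqref{eq:cdf}.

Let $\nu^+$ be the restriction of $\nu$ to $(R_0,\infty)$. Sum \eqref{eq:cdf} over
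the $O(\log L)$ dyadic intervals, and use $n/M^d\le1/L$ beyond the last of them. Since
also $n/M^d\le L$ for $M>R_0$, we obtain
\begin{equation}\label{eq:moments}
\nu(0,R_0]\lessapprox\frac1L,\qquad
\int\sqrt{\frac n{M^d}}\,d\nu^+\lessapprox\frac1{\sqrt L},\qquad
\int\frac n{M^d}\,d\nu^+\lessapprox1 .
\end{equation}

\subsection{The error}

Write $\wh f_n=f^++f^-$, where $f^+=\int f_M\,d\nu^+$. By \eqref{eq:fM} and
\eqref{eq:moments}, $\|f^+\|\lessapprox L^{-1/2}$. Since $\|f^*-g\|\le Cn^{-c}$,
it remains to show that $u=f^--g$ satisfies $\|u\|\lessapprox L^{-1/2}$.

\paragraph{Step 5: $u$ is small on a subsample}
Let $Z$ contain one sample point from each occupied small cube, and put
$\|u\|_Z^2=\frac1n\sum_{x\in Z}u(x)^2$. Since $\wh f_n$ interpolates,
\[
u(X)=\mathbf e+\nu(0,R_0]\,\bxi-\int(\K_M-\I)\bxi\,d\nu^++\K_{\nu^+}(\bxi-\be).
\]
By (N1), (D4) and \eqref{eq:moments}, each of the first three terms has Euclidean norm
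$\lessapprox\sqrt{n/L}$. The last term lists the values of a function whose squared
$\cH_{\nu^+}$ norm is $\lessapprox n/L$, by \eqref{eq:close}. In any RKHS,
\begin{equation}\label{eq:eval}
\sum_{x\in Z}f(x)^2\le\|\K(Z)\|\,\|f\|_{\cH}^2 .
\end{equation}
Moreover $\|\K_{\nu^+}(Z)\|\lessapprox1$, by \eqref{eq:rows} and
\eqref{eq:moments}. Hence $\|u\|_Z\lessapprox L^{-1/2}$.

\paragraph{Step 6: from the subsample to $L^2$}
Put $\|f\|_*^2=\Delta^d\sum_Q\sup_Q|f|^2$, where $Q$ runs over the large cubes. Since
$\Delta^d\asymp L/n$, both $\|f\|$ and $\|f\|_Z$ are at most $C\|f\|_*$. Let
$R=2R_0$. Apply \eqref{eq:rows} and \eqref{eq:eval} to sets with one point in each
large cube. This gives
\begin{equation}\label{eq:star}
\|f\|_*^2\le C\Delta^d\|f\|_{\cH_R}^2 .
\end{equation}
If $f$ has frequencies $|k|\le R$, then $\|f\|_{\cH_R}^2\le eZ_R\|f\|^2$, and so
$\|f\|_*\le C\|f\|$.

Split $u=u_{\rm lo}+u_{\rm hi}$, where $u_{\rm lo}$ has the frequencies
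$|k|\le\delta R_0$ and $\delta\in(0,1)$. By (D3), each large cube contains at least $5L$ points of $Z$.
Comparing $u_{\rm lo}$ on the cube with its values at these points gives
\[
\|u_{\rm lo}\|\le C\|u_{\rm lo}\|_Z+C\Delta\sum_{j=1}^d\|\partial_ju_{\rm lo}\|_*
\le C\|u_{\rm lo}\|_Z+C\delta\|u_{\rm lo}\| .
\]
Fix $\delta$ so small that the last term can be absorbed. Then
$\|u\|\le C\|u\|_Z+C\|u_{\rm hi}\|_*$.

For large $n$, the polynomial $g$ has no frequencies above $\delta R_0$. So
$u_{\rm hi}$ is the high-frequency part of $f^-$. For $M\le R_0$ and
$|k|>\delta R_0$,
\[
\frac{G_M[k]}{G_R[k]}\le C\Bigl(\frac{R_0}M\Bigr)^d
e^{-3\delta^2R_0^2/(4M^2)}\le C .
\]
Therefore
$\|u_{\rm hi}\|_{\cH_R}\le C\int_{M\le R_0}\|f_M\|_{\cH_M}\,d\nu\lessapprox\sqrt n/L$,
by \eqref{eq:fM} and \eqref{eq:moments}. Now \eqref{eq:star} gives
$\|u_{\rm hi}\|_*\lessapprox L^{-1/2}$. With Step~5, this proves the theorem.\qed

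\section{Finite width: Proof of Theorem~\ref{thm:width}}\label{app:width}

Fix the data. Let $\kappa\le1$ be the least eigenvalue of $\K_\mu$, let
$A=1+\sum_i|\wh\alpha_i|$, and put
\[
\Gamma=2nA\,\kappa^{-1}\exp\bigl(\sup\nolimits_Mq_M\bigr).
\]
This is finite, because $q_M\le A^2$. We show that the conclusion holds with
probability at least $1-p^{-1/4}$ whenever $p\ge\Gamma^{C_0}$, for a large absolute
constant $C_0$.

Given its frequencies, $h_j$ is a centered Gaussian process with covariance
$\widetilde K(x-x')=\frac1p\sum_l\cos(k_{jl}\cdot(x-x'))$. In particular $h_j(x)$
is standard normal. By Gaussian integration by parts, the conditional mean of
$\sinh(\wh\al^\top\bh_j)h_j(x)$ is $e^{\tilde q/2}\tilde f(x)$, where
\[
\tilde q=\wh\al^\top\widetilde\K\wh\al,\qquad
\tilde f(x)=\sum_i\wh\alpha_i\widetilde K(x-x_i).
\]
Given $M_j=M$, these are averages of $p$ i.i.d.\ terms lying in $[0,A^2]$ and
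$[-A,A]$, with means $q_M$ and $\sum_i\wh\alpha_iK_M(x-x_i)$. For $p\ge A^4$,
Hoeffding's lemma gives
$\E\cosh^4(\wh\al^\top\bh_j)\le\E e^{8\tilde q}\le\Gamma^C$. So
$\Phi_p(\wh\al)(x)$ has variance at most $\Gamma^C/p$. By the Cauchy--Schwarz inequality
and the bound $|e^s-e^t|\le|s-t|(e^s+e^t)$, its mean is within $\Gamma^C/\sqrt p$
of $\wh f_n(x)$. Thus
\[
\E\,|\Phi_p(\wh\al)(x)-\wh f_n(x)|^2\le\Gamma^C/p\qquad\text{for every }x .
\]
Also $\E\|\wh\K-\K_\mu\|_F^2\le3n^2/p$. Apply Markov's and Chebyshev's inequalities
and the Gaussian tail bound. For $C_0$ large, with probability at least
$1-p^{-1/4}$,
\begin{gather*}
\|\Phi_p(\wh\al)-\wh f_n\|\le p^{-1/3},\qquad
|\nabla\Psi_p(\wh\al)-\y|\le p^{-1/3},\qquad\wh\K\succeq\tfrac\kappa2\I,\\
\max_j|\bh_j|\le p^{1/100},\qquad
\frac1p\sum_j\cosh(\wh\al^\top\bh_j)\,\|h_j\|\le\Gamma^C .
\end{gather*}
On this event Lemma~\ref{lem:flow} applies, and strong convexity gives
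$|\al_p-\wh\al|\le2p^{-1/3}/\kappa$. Hence
$|(\al_p-\wh\al)^\top\bh_j|\le p^{-0.3}$ for all $j$. For $|t|\le1$ we have
$|\sinh(s+t)-\sinh s|\le e|t|\cosh s$. Therefore
\[
\|\wh f_{n,p}-\wh f_n\|\le p^{-1/3}+e\,\Gamma^Cp^{-0.3}\le p^{-1/4}.
\]

It remains to show that, under Condition~\ref{con:poly}, $\Gamma\le n^C$ with
probability tending to one. For both designs, (D1) and $|\y|\le n$ hold with such
probability. Then $\kappa\ge T(n^4)/2\ge n^{-C}$. Since
$\K_{\wh w}\succeq\K_\mu$, we have $|\wh\al|\le|\y|/\kappa\le n^C$, and
\eqref{eq:mass} gives $W\le n^C$. The proof that $\sup_Mq_M\le C\log n$, in Step~3
of Appendix~\ref{app:random}, uses nothing about the data except this bound and (D1).\qed

\section{Miscellaneous results}\label{app:misc}

\begin{proof}[Proof of (G1)--(G3)]
Poisson summation gives $Z_M=(\sqrt\pi M)^d\sum_me^{-\pi^2M^2|m|^2}$. Since $Z_M$
is increasing and at least $1$, this gives (G1). Poisson summation also gives
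\[
K_M(x)=\frac{\sum_me^{-M^2|x+2\pi m|^2/4}}{\sum_me^{-\pi^2M^2|m|^2}}.
\]
Pairing $m$ with $-m$ gives the lower bound in (G2). The upper bound is trivial for
$M\le1$. For $M\ge1$ it follows from
$|x+2\pi m|^2\ge|x|^2+4\pi^2\sum_j(m_j^2-|m_j|)$. Finally,
$G_M\le(Z_R/Z_M)G_R$ for $M\le R$, which gives (G3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Up to factors that do not depend on $k$,
\begin{align*}
(1+|k|^2/M_*^2)^{-(d+\gamma)/2}
&\propto\int_0^\infty e^{-|k|^2/M^2}\,e^{-M_*^2/M^2}M^{-d-\gamma-1}\,dM,\\
e^{-|k|/M_*}&\propto\int_0^\infty e^{-|k|^2/M^2}\,e^{-M^2/(4M_*^2)}\,dM .
\end{align*}
The density of $\mu$ is proportional to $Z_M$ times the weight in the integral. So
$T(M)\asymp M^{-\gamma}$ for the Mat\'ern kernel, and $\Lambda(M)\sim M^2/(4M_*^2)$
for the Cauchy kernel. For the Gaussian kernel, $\mu$ is a point mass.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frozen}]
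Write $\wh f_n^{\,\rm ker}=\sum_iy_iu_i$, where $u_i$ has the least $\cH_\mu$ norm
subject to $u_i(x_j)=\delta_{ij}$. Call $x_i$ isolated if no other sample point lies
within distance $1/N$. In that case, comparison with a smooth bump and \eqref{eq:sob} give
$\|u_i\|_{\cH_\mu}^2\le CN^\gamma$. Split the Fourier series of $u_i$ at $|k|=SN$,
and apply the Cauchy--Schwarz inequality to both parts:
\[
1=u_i(x_i)\le C(SN)^{d/2}\|u_i\|+CS^{-\gamma/2}.
\]
Taking $S$ large shows that $\|u_i\|^2\ge c/n$. In both designs the expected number
of isolated points is at least $cn$. So, with probability at least $c$ over the
design, $\E_{\bxi}\MSE\ge\sigma^2\sum_i\|u_i\|^2\ge c\sigma^2$. For sub-Gaussian
noise, expanding the square gives $\E_{\bxi}\MSE^2\le C(\E_{\bxi}\MSE)^2$. The
Paley--Zygmund inequality then gives the last claim.
\end{proof}

\end{document}
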